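\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fq}{\mathfrak q}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[A hidden energy for the fifth-order Boussinesq system]{A Hidden Energy for the Fifth-Order Water-Waves Model: Linear Decoupling, Local Stabilization with Delay, and Large Equilibria}
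\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fifth-order Boussinesq system is studied on a bounded interval. Earlier results on its boundary stabilization require the two equations to have the same dispersion, which never happens for the coefficients derived for gravity water waves. For those coefficients, provided both equations are of fifth order, and for every length, we construct a nonlocal energy that is equivalent to the squared $L^2$ norm and that the linear flow changes only through the boundary. It splits the linear system exactly into two one-way equations. We deduce that small $L^2$ solutions of the nonlinear system are global and decay exponentially under one boundary feedback with a bounded delay $\tau(t)\geq0$, if $\dot\tau\le d<1$ and the gains satisfy $|\beta|<\alpha\sqrt{1-d}$. We also obtain local exact controllability in any time. The stability is never global: every interval carries an unbounded sequence of equilibria that the feedback does not detect.
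\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Boussinesq systems describe the two-way propagation of long waves of small amplitude in a channel. At the second order of approximation, Olver \cite{Olver} and Bona, Chen and Saut \cite{BCS} obtained the model
\begin{equation}\label{sys}
\begin{cases}
\eta_t+P\omega=-(\eta\omega)_x-\alpha'(\eta\omega_{xx})_x,\\
\omega_t+Q\eta=-\omega\omega_x-c(\omega\omega_x)_{xx}-(\eta\eta_{xx})_x+\beta'\omega_x\omega_{xx}+\rho\,\omega\omega_{xxx},
\end{cases}
\end{equation}
where
\[
P=\partial_x+a\partial_x^3+a_1\partial_x^5,\qquad Q=\partial_x+c\partial_x^3+c_1\partial_x^5 .
\]
The unknowns are the surface elevation $\eta$ and the horizontal velocity $\omega$ at the relative height $\theta\in[0,1]$. The derivation gives
\begin{equation}\label{phys}
\begin{aligned}
a&=\tfrac12\big(\theta^2-\tfrac13\big),& a_1&=\tfrac5{24}\big(\theta^2-\tfrac15\big)^2,\\
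c&=\tfrac12(1-\theta^2),& c_1&=\tfrac1{24}(1-\theta^2)(5-\theta^2).
\end{aligned}
\end{equation}
It also fixes $\alpha',\beta',\rho$, but we allow these three constants to be arbitrary.

For the third-order analogue of \eqref{sys}, the KdV--KdV system, boundary stabilization and controllability were established in \cite{PR,CPR}. Small-data stabilization on short intervals with a time-varying delay was obtained recently in \cite{CCGM}. For the fifth-order system with $P=Q$, Capistrano-Filho, Gallego and Pazoto \cite{CGP} proved decay of the linearized problem when $a<0$, using two feedbacks. Bautista, Capistrano-Filho, Chentouf and Sierra Fonseca \cite{BCCS} proved it when $a>0$ and $L<\pi\sqrt{5a_1/(3a)}$, using one feedback with a time-varying delay. Both papers treat the nonlinear problem only locally in time, for small $H^3$ data.

All these works assume that the two equations have the same dispersion. For the KdV--KdV system this is achieved by taking $\theta^2=2/3$. At fifth order \emph{no value of $\theta$ achieves it}: the equality $a=c$ forces $\theta^2=2/3$, and then $a_1=49/1080$ while $c_1=65/1080$. Thus the existing theory does not apply to \eqref{phys}, even after linearization.

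The difficulty is the loss of the energy identity. Consider
\begin{equation}\label{lin}
\begin{cases}
\eta_t+P\omega=0,\quad \omega_t+Q\eta=0,&x\in(0,L),\\
\eta=\eta_x=\omega=\omega_x=0,&x=0,L.
\end{cases}
\end{equation}
With the weights that cancel the fifth-order terms, one finds
\[
\frac12\frac d{dt}\int_0^L(c_1\eta^2+a_1\omega^2)\,dx=-a_1c_1\big[\eta_{xx}\omega_{xx}\big]_0^L+\int_0^L\omega\,(c_1P-a_1Q)\eta\,dx .
\]
Unless $P=Q$, the last integral takes both signs. It is then not even clear that the undamped problem has no growing modes. On the line or on a circle the system can be diagonalized by the Fourier transform, but this diagonalization does not respect boundary conditions. The main purpose of this paper is to find its substitute on an interval.

\subsection{Notations and main results}
We write $\langle\cdot,\cdot\rangle$ for $L^2$ products and for the dualities that extend them, and $\|\cdot\|$ for $L^2$ norms. Set
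\[
X=[L^2(0,L)]^2,\qquad V=[H_0^2(0,L)]^2,\qquad \cD=H^5(0,L)\cap H^2_0(0,L),
\]
and $\mathcal B_T=C([0,T];X)\cap L^2(0,T;V)$. Solutions belong to $\mathcal B_T$ and have square integrable traces of $\eta_{xx}$ and $\omega_{xx}$; see Definition \ref{def}. A solution is \emph{classical} if it lies in $C([0,T];\cD^2)\cap C^1([0,T];X)$. Let
\[
\fp(f)=5a_1\|f''\|^2-3a\|f'\|^2+\|f\|^2,\qquad \fq(f)=5c_1\|f''\|^2-3c\|f'\|^2+\|f\|^2 .
\]
Our assumption on the coefficients and the length is
\begin{equation}\label{H}\tag{H}
a_1,c_1>0,\qquad \fp(f)>0\ \text{ and }\ \fq(f)>0\quad\text{for all } f\in H^2_0(0,L)\setminus\{0\}.
\end{equation}

\emph{For the coefficients \eqref{phys}, assumption \eqref{H} holds for every $L>0$ whenever both equations are of fifth order, that is, whenever $\theta^2\notin\{1/5,1\}$.} Indeed, $\|f'\|^2\le\|f\|\|f''\|$, so $\fp$ is positive if $3a<\sqrt{20a_1}$, and likewise for $\fq$. For these values of $\theta$,
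\[
\sqrt{20a_1}=\tfrac5{\sqrt6}\big|\theta^2-\tfrac15\big|>\tfrac32\big(\theta^2-\tfrac13\big)=3a,\qquad \sqrt{20c_1}\ge\tfrac5{\sqrt6}(1-\theta^2)>3c .
\]
Assumption \eqref{H} also holds in the setting of \cite{CGP} and, by the Poincar\'e inequality, under the length restriction of \cite{BCCS}.

The first result is the central one.

\begin{theorem}\label{thG}
Assume \eqref{H}. There is exactly one bounded, self-adjoint, positive and invertible operator $G$ on $L^2(0,L)$ such that $G\cD=\cD$ and, for all $f\in\cD$,
\begin{equation}\label{ric}
GPGf=Qf,\qquad (Gf)''=\sqrt{c_1/a_1}\,f''\quad\text{at }x=0,L .
\end{equation}
Set $\cE(\eta,\omega)=\frac12\langle G\eta,\eta\rangle+\frac12\langle G^{-1}\omega,\omega\rangle$. Then:
\begin{enumerate}[\rm(i)]
\item Every solution of \eqref{lin} satisfies
\[
\frac d{dt}\cE(\eta,\omega)=-\sqrt{a_1c_1}\,\big[\eta_{xx}\omega_{xx}\big]_0^L .
\]
\item For classical solutions, \eqref{lin} is equivalent to the uncoupled equations
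\[
\partial_tu_\pm\pm PGu_\pm=0,\qquad u_\pm=\eta\pm G^{-1}\omega\in\cD .
\]
\item With $\eta_{xx}(0)=\omega_{xx}(L)=0$, system \eqref{lin} generates a group on $X$ that preserves $\cE$. Its generator has purely imaginary spectrum and a Riesz basis of eigenfunctions.
\end{enumerate}
\end{theorem}

Comparing coefficients in \eqref{ric} shows that $G$ is a multiplication operator only when $P=Q$. In general the energy is nonlocal, but its flux is the usual local one. This is what makes it suitable for boundary feedback.

As in \cite{BCCS}, we impose
\begin{equation}\label{bc}
\eta=\eta_x=\omega=\omega_x=0\ \text{ at }x=0,L,\qquad \eta_{xx}(t,0)=0,\qquad(\eta,\omega)(0)=U_0,
\end{equation}
and
\begin{equation}\label{fb}
\begin{cases}
\omega_{xx}(t,L)=\alpha\eta_{xx}(t,L)+\beta\eta_{xx}(t-\tau(t),L),&t>0,\\
\eta_{xx}(t,L)=z_0(t),&-\tau(0)<t<0.
\end{cases}
\end{equation}
We suppose that $\tau$ is locally Lipschitz and that, for some $M\ge0$ and $d\in[0,1)$,
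\begin{equation}\label{gain}
0\le\tau\le M,\qquad \dot\tau\le d\ \text{ a.e.},\qquad |\beta|<\alpha\sqrt{1-d}.
\end{equation}
The size of the state is measured by
\[
E(t)=\|\eta(t)\|^2+\|\omega(t)\|^2+\int_{t-\tau(t)}^t\eta_{xx}^2(s,L)\,ds .
\]

\begin{theorem}\label{thS}
Assume \eqref{H} and \eqref{gain}. For all $U_0\in X$ and $z_0\in L^2(-\tau(0),0)$, the nonlinear problem \eqref{sys}, \eqref{bc}, \eqref{fb} has a unique local solution. There are $\eps_0,\lambda,C>0$, which depend on $\tau$ only through $M$ and $d$, such that if $E(0)\le\eps_0$, then the solution is global and
\[
E(t)\le Ce^{-2\lambda t}E(0),\qquad t\ge0 .
\]
\end{theorem}

\begin{theorem}\label{thC}
Assume \eqref{H}, and let $T>0$ and $\alpha>0$. If $U_0,U_1\in X$ are small enough, there is $g\in L^2(0,T)$ such that \eqref{sys}, \eqref{bc} with
\[
\omega_{xx}(t,L)=\alpha\eta_{xx}(t,L)+g(t)
\]
has a unique solution on $[0,T]$, and this solution satisfies $(\eta,\omega)(T)=U_1$.
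\end{theorem}

The last result shows that the decay in Theorem \ref{thS} fails for large data, also when $P=Q$.

\begin{theorem}\label{thE}
Let $c_1>0$ and $L>0$. There are smooth functions $\eta_n\in H^3_0(0,L)$, tending to $+\infty$ locally uniformly in $(0,L)$, such that $(\eta_n,0)$ is a stationary solution of \eqref{sys}. With $z_0=0$, these equilibria satisfy the boundary conditions in \eqref{bc} and \eqref{fb} for all $\alpha$, $\beta$ and $\tau$.
\end{theorem}

Theorem \ref{thS} settles, for small data, the questions of global existence and nonlinear stability raised in \cite[Section 4]{BCCS}, and it does so for the water-wave coefficients on every interval. The delay may vanish, which was left open in \cite[Remark 1]{BCCS}. The gain condition in \eqref{gain} is the one known for the wave equation \cite{NVF,NPV}; it is implied by the matrix condition of \cite{BCCS}.

The proof of Theorem \ref{thG} reverses the usual order: decay comes first and the energy afterwards. The momentum $\int\eta\omega\,dx$ has no sign, but it obeys a boundary balance for all $P$ and $Q$. Together with time reversal, this implies that a wave entering at one end is never reflected by the interior. We use this fact to exclude imaginary eigenvalues under transparent boundary conditions, and we obtain their stability by deforming the coefficients. The energy of a state is then defined as the total amount that it radiates through the two ends.

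Several ingredients are borrowed. Defining an energy by what a system can deliver goes back to Willems \cite{W}. The suppression of backscattering by time reversal is familiar in physics \cite{KM}, and the involution $\cC$ of Section \ref{ssG} plays the role of the operator in \cite{BBJ}. For accretive matrices, $GPG=Q$ is the equation of the geometric mean of $P^{-1}$ and $Q$ \cite{Dr}. The multipliers $x\omega$ and $x\eta$ come from \cite{Ro,PR,CGP}. Once $\cE$ is available, Theorem \ref{thS} follows by adapting the Lyapunov functional of \cite{BCCS,CCGM} and the weighted fixed point of \cite{PR}. Theorem \ref{thC} uses Russell's principle \cite{Ru}, with a feedback included in the control as in \cite{CPR}.

\subsection{Outline}
Section \ref{sec2} contains the linear theory, the proof of Theorem \ref{thG} and the estimate of the nonlinear terms. Theorems \ref{thS}, \ref{thC} and \ref{thE} are proved in Section \ref{sec3}. Section \ref{sec4} collects comments and open questions.

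\section{Well-posedness results}\label{sec2}

Replace $(\eta,\omega,t)$ by $(\sqrt{c_1}\,\eta,\sqrt{a_1}\,\omega,\sqrt{a_1c_1}\,t)$. This divides $P$ and $\fp$ by $a_1$, divides $Q$ and $\fq$ by $c_1$, multiplies both gains by $\sqrt{a_1/c_1}$, and leaves $d$ unchanged. Until the end of Section \ref{ssC} we therefore take
\[
P=\partial_x^5+p_3\partial_x^3+p_1\partial_x,\qquad \fp(f)=5\|f''\|^2-3p_3\|f'\|^2+p_1\|f\|^2,
\]
and similarly for $Q$ and $\fq$. An operator $G$ solves \eqref{ric} in this normalization if and only if $\sqrt{c_1/a_1}\,G$ solves it in the original one. The letters $C$ and $\nu$ denote positive constants that may change from line to line. Functions are real, except in Lemmas \ref{green} and \ref{noback} and in spectral arguments.

\subsection{Linear problem}
We begin with two identities and a converse.

\begin{lemma}\label{green}
For $f,\phi\in\cD$,
\begin{equation}\label{gr}
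\int_0^L(\phi Pf+fP\phi)\,dx=[f''\phi'']_0^L,\qquad 2\re\int_0^Lx\bar fPf\,dx=L|f''(L)|^2-\fp(f).
\end{equation}
Conversely, let $f,k\in L^2(0,L)$ and let $r_0,r_L$ be numbers such that
\[
\int_0^L(\phi k+fP\phi)\,dx=r_L\phi''(L)-r_0\phi''(0)\qquad\text{for all }\phi\in\cD .
\]
Then $f\in\cD$, $Pf=k$, $f''(0)=r_0$ and $f''(L)=r_L$. The same holds for $Q$.
\end{lemma}

\begin{proof}
For $f\in H^5$ and $\phi\in\cD$, integration by parts gives
\[
\int_0^L(\phi Pf+fP\phi)\,dx=\big[f\phi''''-f'\phi'''+(f''+p_3f)\phi''\big]_0^L .
\]
This proves the first identity. For the second, take $\phi=x\bar f$ and use $P(x\bar f)=xP\bar f+5\bar f''''+3p_3\bar f''+p_1\bar f$. In the converse, test functions of compact support give $Pf=k$, so $f\in H^5$. The rest follows from the displayed formula, because the boundary values of $\phi''$, $\phi'''$ and $\phi''''$ are arbitrary.
\end{proof}

For $U=(\eta,\omega)\in\cD^2$ put $\cA U=(-P\omega,-Q\eta)$. Define the incoming and outgoing traces by
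\begin{align*}
I_+U&=\tfrac12(\eta+\omega)''(0),&O_+U&=\tfrac12(\eta+\omega)''(L),\\
I_-U&=\tfrac12(\eta-\omega)''(L),&O_-U&=\tfrac12(\eta-\omega)''(0).
\end{align*}
With $W=(\tilde\eta,\tilde\omega)$, consider the symmetric bilinear forms
\[
m(U,W)=\frac12\int_0^L(\eta\tilde\omega+\omega\tilde\eta)\,dx,\qquad \Phi_\pm(U,W)=I_\pm U\,I_\pm W-O_\pm U\,O_\pm W .
\]
We abbreviate $m(U,U)$ to $m(U)$, and likewise for other forms. Lemma \ref{green} gives the momentum balance
\begin{equation}\label{mom}
m(\cA U,W)+m(U,\cA W)=-\tfrac12[\eta''\tilde\eta''+\omega''\tilde\omega'']_0^L=(\Phi_+-\Phi_-)(U,W).
\end{equation}
The time reversal $J(\eta,\omega)=(\eta,-\omega)$ satisfies $\cA J=-J\cA$, $I_\pm J=O_\mp$ and $O_\pm J=I_\mp$. Taking $W=JU$ in \eqref{mom} yields the following fact.

\begin{lemma}[No backscattering]\label{noback}
If $U\in\cD^2$ and $\cA U=\lambda U$ for some $\lambda\in\mathbb C$, then
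\[
I_+U\;O_-U=I_-U\;O_+U .
\]
\end{lemma}

\begin{definition}\label{def}
Let $F=(f_1,f_2)\in L^2(0,T;V')$. A \emph{solution} of $U_t=\cA U+F$ is a function $U=(\eta,\omega)\in\mathcal B_T$ for which there are four functions in $L^2(0,T)$, denoted by $\eta_{xx}(\cdot,x)$ and $\omega_{xx}(\cdot,x)$ for $x=0,L$, such that
\[
\frac d{dt}\langle\eta,\phi\rangle=\langle\omega,P\phi\rangle-[\omega_{xx}\phi'']_0^L+\langle f_1,\phi\rangle,\qquad
\frac d{dt}\langle\omega,\phi\rangle=\langle\eta,Q\phi\rangle-[\eta_{xx}\phi'']_0^L+\langle f_2,\phi\rangle
\]
in the sense of distributions, for all $\phi\in\cD$.
\end{definition}

The four traces are determined by $U$ and $F$, and for classical solutions they are the usual ones. Boundary conditions, as well as $I_\pm U$ and $O_\pm U$, always refer to them. For $\gamma\ge0$ and $\alpha>0$ set
\[
BU=\big(\eta''(0)+\gamma\omega''(0),\ \omega''(L)-\alpha\eta''(L)\big).
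\]

\begin{proposition}\label{wp}
The restriction of $\cA$ to $\cD^2\cap\ker B$ has compact resolvent and generates a $C_0$-semigroup on $X$. For $U_0\in X$, $F\in L^2(0,T;V')$ and $g\in[L^2(0,T)]^2$, there is a unique solution of $U_t=\cA U+F$ with $U(0)=U_0$ and $BU=g$. It satisfies
\begin{equation}\label{wpe}
\|U\|_{\mathcal B_T}+\sum_{x=0,L}\|U_{xx}(\cdot,x)\|_{L^2(0,T)}\le C_T\big(\|U_0\|+\|F\|_{L^2(0,T;V')}+\|g\|_{L^2(0,T)}\big).
\end{equation}
Every solution is a limit of classical solutions, with convergence in all the norms of \eqref{wpe}.
\end{proposition}

\begin{proof}
For small $\eps>0$, let $\cW$ be the Hermitian inner product on $X$ with
\[
\cW(U,U)=\frac12\|U\|^2-\eps\re\int_0^L(x+1)\eta\bar\omega\,dx .
\]
By \eqref{gr}, for $U\in\cD^2$,
\[
2\re\cW(\cA U,U)=\Big[\frac\eps2(x+1)|U''|^2-\re(\eta''\bar\omega'')\Big]_0^L-\frac\eps2\big(\fp(\omega)+\fq(\eta)\big)+\re\int_0^L\bar\omega(P-Q)\eta\,dx .
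\]
When $BU=0$, the boundary term equals
\[
\frac\eps2(L+1)(1+\alpha^2)|\eta''(L)|^2-\alpha|\eta''(L)|^2-\frac\eps2|U''(0)|^2-\gamma|\omega''(0)|^2 .
\]
We fix $\eps$ so that this is negative definite in $(\eta''(L),\omega''(0))$. The last integral, and the lower-order parts of $\fp$ and $\fq$, are bounded by $C\|U\|^{1/2}\|U\|_V^{3/2}$. Young's inequality now gives, for all $U\in\cD^2$,
\begin{equation}\label{gar}
2\re\cW(\cA U,U)+\nu\big(\|U\|_V^2+|U''(0)|^2+|U''(L)|^2\big)\le C\big(\|U\|^2+|BU|^2\big).
\end{equation}
The constants are uniform when the coefficients of $P$ and $Q$ stay bounded.

The equation $\cA U=\lambda U$ is a differential system of total order ten, and $\cD^2\cap\ker B$ is defined by ten boundary conditions. Apply these conditions to the fundamental system normalized at $x=0$, and let $\Delta(\lambda)$ be the resulting determinant. It is entire in $\lambda$, and jointly continuous in $\lambda$ and the coefficients. Its zeros are the eigenvalues. At every other point, variation of constants gives a resolvent that is bounded from $X$ to $\cD^2$. By \eqref{gar}, large positive numbers are not eigenvalues. The first assertion follows from the Lumer--Phillips theorem.

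If $U_0$, $F$ and $g$ are smooth and compactly supported, we subtract a lifting of $g$ and obtain a classical solution from the semigroup. Since $|\cW(F,U)|\le C\|F\|_{V'}\|U\|_V$, estimate \eqref{wpe} follows from \eqref{gar} and Gronwall's lemma. General data are reached by density.

If all data vanish, set $Z(t)=\int_0^tU\,ds$. The converse in Lemma \ref{green} gives $Z(t)\in\cD^2\cap\ker B$ and $Z_t=\cA Z$. Hence $Z=0$, which proves uniqueness. Finally, any solution coincides with the one constructed from its own data $(U(0),F,BU)$, and this gives the last assertion.
\end{proof}

\subsection{Transparent boundary conditions}
Let $A$ be the restriction of $\cA$ to
\[
D(A)=\{U\in\cD^2:\ I_+U=I_-U=0\}.
\]
This is the case $\gamma=\alpha=1$ above. From now until the end of Section \ref{ssC} we assume \eqref{H}.

\begin{proposition}\label{stab}
The semigroup $e^{tA}$ is exponentially stable.
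\end{proposition}

\begin{proof}
\emph{Step 1: there are no imaginary eigenvalues.} Fix $\mu\in\mathbb R$. If $Y=(\eta,\omega)\in\cD^2$ and $\cA Y=i\mu Y$, then $\int_0^Lx(\bar\omega P\omega+\bar\eta Q\eta)\,dx$ is purely imaginary. By \eqref{gr},
\begin{equation}\label{vir0}
\fp(\omega)+\fq(\eta)=2L\big(|O_+Y|^2+|I_-Y|^2\big).
\end{equation}

The spectrum of $A$ is discrete, so there are $\lambda_n\to i\mu$ with $\Delta(\lambda_n)\neq0$. Choose $W_n\in\cD^2$ with
\[
\cA W_n=\lambda_nW_n,\qquad I_-W_n=0,\qquad I_+W_n\ne0,\qquad\|W_n\|_{H^5}=1 .
\]
Lemma \ref{noback} gives $O_-W_n=0$. The equation bounds $W_n$ in $H^6$, so a subsequence converges in $H^5$ to some $W\ne0$ with $\cA W=i\mu W$ and $I_-W=O_-W=0$. By \eqref{vir0} and \eqref{H}, $O_+W\ne0$.

Now let $U\in D(A)$ satisfy $AU=i\mu U$. Identity \eqref{mom} for the pair $(U,\overline W)$ reduces to $O_+U\,\overline{O_+W}=0$. Thus $O_+U=0$, and \eqref{vir0} gives $U=0$.

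\emph{Step 2: high frequencies.} Let $\re\lambda\ge0$, $U\in D(A)$ and $F=(\lambda-A)U$. From \eqref{gar} and from the equation,
\[
\|U\|_V\le C(\|U\|+\|F\|),\qquad|\lambda|\,\|U\|_{H^{-3}}\le C(\|U\|_V+\|F\|).
\]
For every $\delta>0$ we also have $\|U\|\le\delta\|U\|_V+C_\delta\|U\|_{H^{-3}}$. Hence $\|U\|_V\le C\|F\|$ once $|\lambda|\ge\lambda_0$, where $\lambda_0$ is uniform for bounded coefficients.

\emph{Step 3: deformation.} For $s\in[0,1]$, replace $P$ and $Q$ by $(1-s)\partial_x^5+sP$ and $(1-s)\partial_x^5+sQ$. The corresponding forms are $5(1-s)\|f''\|^2+s\fp(f)$ and $5(1-s)\|f''\|^2+s\fq(f)$. They are positive, so Steps 1 and 2 apply for every $s$. The determinant $\Delta_s$ therefore has no zeros on the boundary of the half-disc $\{\re\lambda>0,\ |\lambda|<\lambda_0\}$. By Rouch\'e's theorem, its number of zeros in the half-disc does not depend on $s$. This number is zero, because for $s=0$
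\[
\re\langle AU,U\rangle=-|O_+U|^2-|O_-U|^2\le0 .
\]
Thus, for $s=1$, the resolvent exists and is uniformly bounded on $\{\re\lambda\ge0\}$. In a Hilbert space this implies exponential stability, by the Gearhart--Pr\"uss theorem \cite{Pr}.
\end{proof}

\subsection{The hidden energy}\label{ssG}
For $U_0\in X$ define
\[
\cE_\pm(U_0)=\int_0^\infty|O_\pm e^{tA}U_0|^2\,dt,\qquad \cE=\cE_++\cE_- .
\]
These are bounded quadratic forms, by Proposition \ref{stab} and by \eqref{wpe} on the intervals $[n,n+1]$. We use the same letters for the associated symmetric bilinear forms.

\begin{lemma}\label{bal}
The form $\cE$ is coercive on $X$. It is the only bounded symmetric form such that, for all $U=(\eta,\omega)$ and $W=(\tilde\eta,\tilde\omega)$ in $\cD^2$,
\begin{equation}\label{law}
\cE(\cA U,W)+\cE(U,\cA W)=(\Phi_++\Phi_-)(U,W)=-\tfrac12[\eta''\tilde\omega''+\omega''\tilde\eta'']_0^L .
\end{equation}
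\end{lemma}

\begin{proof}
By \eqref{mom} and approximation, every solution with $F=0$ satisfies
\begin{equation}\label{momt}
\frac d{dt}m(U)=\Phi_+(U)-\Phi_-(U).
\end{equation}
Integrating along $e^{tA}U_0$ gives $m=\cE_+-\cE_-$. For $U=(\eta,\omega)\in X$ and $W=(\omega,\eta)$, the Cauchy--Schwarz inequality yields
\[
\tfrac12\|U\|^2=m(U,W)\le\cE(U)^{1/2}\cE(W)^{1/2}\le C\cE(U)^{1/2}\|U\| .
\]
So $\cE$ is coercive.

Let $U$ be a solution on $[0,\infty)$ with $F=0$ whose inputs $g_\pm=I_\pm U$ vanish for large $t$. Write
\[
U=e^{tA}U(0)+Z_++Z_-,
\]
where $Z_\pm(0)=0$, $I_\pm Z_\pm=g_\pm$ and $I_\mp Z_\pm=0$. All these solutions decay exponentially, and their traces lie in $L^2(0,\infty)$. Take the Laplace transform at $\lambda>0$ in Definition \ref{def}. The converse in Lemma \ref{green} shows that $\widehat Z_+(\lambda)\in\cD^2$, that $\cA\widehat Z_+=\lambda\widehat Z_+$, and that the traces of $\widehat Z_+$ are the transforms of those of $Z_+$. By Lemma \ref{noback},
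\[
\widehat g_+(\lambda)\,\widehat{O_-Z_+}(\lambda)=0\qquad\text{for all }\lambda>0 .
\]
Both factors are analytic, and $g_+=0$ implies $Z_+=0$. Hence $O_-Z_+=0$. In the same way, $O_+Z_-=0$.

It follows that $Y=U-Z_-$ satisfies $\Phi_+(Y)=\Phi_+(U)$ and $\Phi_-(Y)=-|O_-e^{tA}U(0)|^2$. Integrating \eqref{momt} along $Y$ gives
\[
-m(U(0))=\int_0^\infty\Phi_+(U)\,dt+\cE_-(U(0)),
\]
that is, $\cE_+(U(0))=-\int_0^\infty\Phi_+(U)\,dt$. Using $U-Z_+$ gives the same formula for $\cE_-$ and $\Phi_-$. We apply these formulas also to $U(t+\cdot)$ and subtract:
\[
\cE(U(t))-\cE(U(0))=\int_0^t(\Phi_++\Phi_-)(U)\,ds .
\]
This holds for every solution on $[0,T]$ with $F=0$, since such a solution can be continued with zero inputs. Given $U_0\in\cD^2$, apply it to the classical solution $U(t)=U_0+\int_0^te^{sA}\cA U_0\,ds$. Differentiating at $t=0$ and polarizing, we obtain \eqref{law}.

Finally, if a bounded symmetric form satisfies \eqref{law}, integration along $e^{tA}U_0$ shows that it equals $\cE$ on $D(A)$, and hence on $X$.
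\end{proof}

\begin{proof}[Proof of Theorem \ref{thG}]
The form $\cE(JU,JW)$ also satisfies \eqref{law}, so it equals $\cE(U,W)$. Therefore
\[
\cE(\eta,\omega)=\tfrac12\langle G\eta,\eta\rangle+\tfrac12\langle K\omega,\omega\rangle
\]
for the state $(\eta,\omega)$, where $G$ and $K$ are bounded, self-adjoint, positive and invertible. For $U=(f,0)$ and $W=(0,\phi)$, identity \eqref{law} reads
\begin{equation}\label{GK}
\langle Gf,P\phi\rangle+\langle Qf,K\phi\rangle=[f''\phi'']_0^L,\qquad f,\phi\in\cD .
\end{equation}
Apply the converse in Lemma \ref{green}, first with $\phi$ and then with $f$ as the test function. It shows that $G$ and $K$ map $\cD$ into itself, preserve the boundary values of the second derivative, and satisfy
\[
PG=KQ,\qquad QK=GP\qquad\text{on }\cD .
\]

Thus $\cC(\eta,\omega)=(K\omega,G\eta)$ commutes with $\cA$ on $\cD^2$, and $\cC^2$ preserves all four traces. In particular, $\cC^2$ commutes with $A$ and with $e^{tA}$. For $U\in D(A)$ we get
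\[
O_\pm e^{tA}(\cC^2U-U)=O_\pm(\cC^2e^{tA}U-e^{tA}U)=0 .
\]
Hence $\cE(\cC^2U-U)=0$, and $\cC^2$ is the identity. This means that $K=G^{-1}$, and \eqref{ric} follows, together with $G\cD=\cD$.

Conversely, any $G$ as in the statement satisfies \eqref{GK} with $K=G^{-1}$, by Lemma \ref{green}. The associated form then satisfies \eqref{law}. So $G$ is unique, by Lemma \ref{bal}.

Item (i) was obtained in the proof of Lemma \ref{bal}, and (ii) follows from $G^{-1}Q=PG$. The operator in (iii) is skew-symmetric for $\cE$ by \eqref{law}. The numbers $\pm1$ are not eigenvalues, so they lie in the resolvent set, by the determinant argument of Proposition \ref{wp}. The operator is therefore skew-adjoint for $\cE$ and has compact resolvent. This proves (iii).
\end{proof}

To handle source terms we need one more property of $G$.

\begin{proposition}\label{ids}
The operators $G^{\pm1}$ are bounded on $H^2_0(0,L)$. Every solution of $U_t=\cA U+F$ satisfies
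\begin{align}
\frac d{dt}\cE(U)&=-[\eta_{xx}\omega_{xx}]_0^L+\langle F,(G\eta,G^{-1}\omega)\rangle,\label{en}\\
\frac d{dt}\int_0^Lx\eta\omega\,dx&=\frac12\big(\fp(\omega)+\fq(\eta)\big)-\frac L2|U_{xx}(t,L)|^2+\langle F,(x\omega,x\eta)\rangle.\label{vir}
\end{align}
\end{proposition}

\begin{proof}
By the closed graph theorem, $G^{\pm1}$ are bounded on $\cD$, and hence from $H_0^5$ to $H^5$. Since $[L^2,H_0^5]_{2/5}=H^2_0$ and $[L^2,H^5]_{2/5}=H^2$ \cite[Chapter 1]{LM}, they are bounded from $H^2_0$ to $H^2$. They preserve the dense subspace $\cD$, so they preserve $H^2_0$. The identities follow from \eqref{law} and \eqref{gr} for classical solutions, and by approximation in general.
\end{proof}

\subsection{The delayed and nonlinear problems}
Let $y(t)=\eta_{xx}(t,L)$, extended by $z_0$ to negative times, and let $z(t)=y(t-\tau(t))$.

\begin{proposition}\label{wpd}
Assume \eqref{gain}. For $U_0\in X$, $z_0\in L^2(-\tau(0),0)$ and $F\in L^2(0,T;V')$, the equation $U_t=\cA U+F$ has a unique solution satisfying \eqref{bc} and \eqref{fb}.
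\end{proposition}

\begin{proof}
Given $g\in L^2(0,T)$, solve the problem of Proposition \ref{wp} with $\gamma=0$ and $BU=(0,g)$. We need a fixed point of the affine map $g\mapsto\beta z$. Its linear part corresponds to $U_0=0$, $z_0=0$ and $F=0$. In that case \eqref{en} gives
\[
0\le\cE(U(T))=-\int_0^Ty(\alpha y+g)\,dt,
\]
so $\|y\|_{L^2(0,T)}\le\alpha^{-1}\|g\|_{L^2(0,T)}$. For any data, the change of variable $s=t-\tau(t)$ gives
\[
\|z\|_{L^2(0,T)}\le(1-d)^{-1/2}\|y\|_{L^2(-\tau(0),T)} .
\]
By \eqref{gain}, the map is a contraction of $L^2(0,T)$.
\end{proof}

Each nonlinear term in \eqref{sys} is a linear combination of terms $(fg)_x$, $(f_xg_x)_x$ and $(fg_{xx})_x$ with $f,g\in\{\eta,\omega\}$. For instance, $\omega\omega_{xxx}=(\omega\omega_{xx}-\frac12\omega_x^2)_x$. Moreover,
\[
\langle(fg_{xx})_x,\phi\rangle=\int_0^L(f_xg_x\phi'+fg_x\phi'')\,dx,\qquad\phi\in H^2_0(0,L).
\]
Since $H^1\subset L^\infty$, the right-hand side of \eqref{sys} is $N(U,U)$ for a bilinear map $N$ on $[H_0^1(0,L)]^2$, and
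\begin{equation}\label{bil}
\|N(U,W)\|_{V'}\le C\|U\|_{H^1}\|W\|_{H^1},\qquad\|U\|_{H^1}^2\le C\|U\|\,\|U\|_V .
\end{equation}
In particular, $\mathcal B_T\subset L^4(0,T;H^1_0)$ and $N(U,U)\in L^2(0,T;V')$ for $U\in\mathcal B_T$. Solutions of \eqref{sys} are defined by taking $F=N(U,U)$ in Definition \ref{def}.

We shall use the contraction principle in the following form. If $\mathcal N$ is a bounded bilinear map on a Banach space and $8\|\mathcal N\|\,\|W\|\le1$, then
\begin{equation}\label{fix}
U=W+\mathcal N(U,U)\quad\text{has a solution with }\|U\|\le2\|W\| .
\end{equation}

\section{Long-time behavior of solutions}\label{sec3}

\subsection{Proof of Theorem \ref{thS}}
Let $U$ be as in Proposition \ref{wpd}. For small $\mu>0$ set
\[
\cV(t)=\cE(U)-\mu\int_0^Lx\eta\omega\,dx+\cV_1(t),\qquad \cV_1(t)=\frac\alpha2\int_{t-\tau(t)}^te^{-\mu(t-s)}y^2(s)\,ds .
\]
This function is absolutely continuous and comparable to $E(t)$. By Proposition \ref{ids},
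\[
\cV'\le-\frac12b_\mu(y,z)-\frac\mu2\big(\fp(\omega)+\fq(\eta)\big)-\mu\cV_1+C\|F\|_{V'}\|U\|_V,
\]
where
\[
b_\mu(y,z)=\alpha y^2+2\beta yz+\alpha(1-d)e^{-\mu M}z^2-\mu L\big(y^2+(\alpha y+\beta z)^2\big).
\]
The form $b_0$ is positive definite by \eqref{gain}. We fix $\mu$ so small that $b_\mu\ge0$. The forms $\fp$ and $\fq$ are positive and are compact perturbations of $5\|f''\|^2$, so they are coercive on $H_0^2$. Hence, for some $\lambda>0$,
\begin{equation}\label{lyap}
\cV'+2\lambda\cV+\nu\|U\|_V^2\le C\|F\|_{V'}^2 .
\end{equation}

Let $\mathcal Y$ be the space with norm $\|U\|_{\mathcal Y}=\|e^{\lambda t}U\|_{L^4(0,\infty;H^1_0)}$. Multiplying \eqref{lyap} by $e^{2\lambda t}$, integrating and using \eqref{bil}, we find
\begin{equation}\label{wt}
\sup_{t\ge0}e^{2\lambda t}E(t)+\|U\|_{\mathcal Y}^2\le C\Big(E(0)+\int_0^\infty e^{2\lambda t}\|F\|_{V'}^2\,dt\Big).
\end{equation}
Let $W$ be the linear solution with the given data and $F=0$. Let $\mathcal N(U,\tilde U)$ be the one with zero data and $F=N(U,\tilde U)$. By \eqref{bil} and \eqref{wt}, $\mathcal N$ is bounded on $\mathcal Y$ and $\|W\|^2_{\mathcal Y}\le CE(0)$. For small $E(0)$, \eqref{fix} gives a global solution, and \eqref{wt} gives
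\[
e^{2\lambda t}E(t)\le C\big(E(0)+E(0)^2\big).
\]

For arbitrary data, we argue in $L^4(0,T;H_0^1)$. There the norm of $\mathcal N$ is bounded independently of $T$, while the norm of $W$ tends to zero with $T$. This gives a local solution.

Finally, let $Z$ be the difference of two solutions $U$ and $\tilde U$ with the same data. It solves the linear problem with $F=N(Z,U)+N(\tilde U,Z)$. By \eqref{bil} and Young's inequality, \eqref{lyap} for $Z$ becomes
\[
\cV'\le C\big(\|U\|_{H^1}^4+\|\tilde U\|_{H^1}^4\big)\cV,\qquad\cV(0)=0 .
\]
The coefficient is integrable, so $Z=0$.\qed

\subsection{Proof of Theorem \ref{thC}}\label{ssC}
Let $S(t)$ be the semigroup of Proposition \ref{wp} with $\gamma=0$, and give $X$ the norm $\cE^{1/2}$. Then $J$ is an isometry, and $S(t)$ is a contraction by \eqref{en}. It is exponentially stable by \eqref{lyap} with $\beta=0$ and $\tau=0$.

\begin{claim}
$\|S(T)\|<1$ for every $T>0$.
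\end{claim}

Orbits that start in a bounded set are bounded in $L^2(0,T;V)\cap H^1(0,T;H^{-3})$. By the Aubin--Lions lemma they form a relatively compact subset of $L^2(0,T;X)$. The inequality $T\cE(S(T)U)\le\int_0^T\cE(S(t)U)\,dt$, applied to differences, shows that $S(T)$ is compact. The spaces
\[
\mathcal K_t=\ker\big(\mathrm{Id}-S(t)^*S(t)\big)=\{U:\ \cE(S(t)U)=\cE(U)\},\qquad t>0,
\]
are therefore finite-dimensional, and they decrease with $t$. If $\|S(T)\|=1$, then $\mathcal K_T\ne\{0\}$, so there are $T/2\le t_1<t_2\le T$ with $\mathcal K_{t_1}=\mathcal K_{t_2}\ne\{0\}$. Then $S(t_2-t_1)$ maps this space isometrically into itself. This contradicts the exponential decay and proves the claim.

For $\xi,\zeta\in X$, the function
\[
W(t)=S(t)\xi+JS(T-t)J\zeta
\]
solves $W_t=\cA W$ with $\eta_{xx}(\cdot,0)=0$. By the claim, the map $(\xi,\zeta)\mapsto(W(0),W(T))$ differs from the identity of $X^2$ by an operator of norm less than one, so it is invertible. Denote by $W[U_0,U_1]$ the function of this form that goes from $U_0$ to $U_1$.

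Let $Z_F$ be the solution with source $F$, zero initial value and $BZ_F=0$. Set
\[
\mathcal N(U,\tilde U)=Z_F-W[0,Z_F(T)],\qquad F=N(U,\tilde U).
\]
This map is bounded on $L^4(0,T;H^1_0)$, by \eqref{wpe} and \eqref{bil}. For small $U_0$ and $U_1$, \eqref{fix} with $W=W[U_0,U_1]$ gives a solution of \eqref{sys}, \eqref{bc} with $U(T)=U_1$. We take
\[
g=\omega_{xx}(\cdot,L)-\alpha\eta_{xx}(\cdot,L)\in L^2(0,T).
\]
Uniqueness for this $g$ follows as in the proof of Theorem \ref{thS}.\qed

\subsection{Large data: proof of Theorem \ref{thE}}
We return to the original variables. The pair $(\eta,0)$ is a stationary solution of \eqref{sys} if and only if
\[
c_1\eta''''+(c+\eta)(1+\eta'')\quad\text{is constant.}
\]
For parameters $\eps,\delta\ge0$, set $k=\eps^4/c_1$ and let $h(s)$ solve
\begin{equation}\label{ode}
h''''+h(h''+k)=-\delta,\qquad h(0)=c\eps^2/c_1,\quad h'(0)=h''(0)=0,\quad h'''(0)=1 .
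\end{equation}
Suppose that, for some $\ell$,
\begin{equation}\label{goal}
h'(\ell)=h'''(\ell)=0,\qquad\eps\ell=L/2 .
\end{equation}
Then the even reflection of $h$ about $\ell$ solves \eqref{ode} on $[0,2\ell]$. Consequently
\begin{equation}\label{eta}
\eta(x)=c_1\eps^{-2}h(x/\eps)-c
\end{equation}
belongs to $H_0^3(0,L)$ and gives a stationary solution. We shall solve \eqref{goal} for a sequence $(\eps_n,\delta_n)\to(0,0)$.

Put $w=h''+k$, so that $w''+hw=-\delta$. Where $h>0$, we separate the mean slope from the oscillation by setting
\[
\sigma=h'+\frac{w'}h,\qquad Re^{i\Theta}=\sqrt h\Big(w+\frac\delta h\Big)-iw',\qquad r=\frac R{\sqrt h}.
\]
Then $h'=\sigma+(R/h)\sin\Theta$. While $R>0$, direct differentiation gives
\begin{equation}\label{polar}
\begin{aligned}
\sigma'&=-k-\frac\delta h+\frac{h'R}{h^2}\sin\Theta,&
\Theta'&=\sqrt h-\frac{h'}{2h}\sin\Theta\cos\Theta+\frac{\delta h'}{Rh^{3/2}}\sin\Theta,\\
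R'&=\frac{h'}{2h}R\cos^2\Theta-\frac{\delta h'}{h^{3/2}}\cos\Theta,&
r'&=-\frac{h'}{2h}r\sin^2\Theta-\frac{\delta h'}{h^2}\cos\Theta .
\end{aligned}
\end{equation}

\begin{claim}\label{base}
For $\eps=\delta=0$ the solution exists on $[0,\infty)$. On $(0,\infty)$ we have $h>0$, $R\ge1$, and $r$ is nonincreasing. As $s\to\infty$, $h\to\infty$ and $\sigma$ tends to a limit $\sigma_\infty>0$.
\end{claim}

Since $h=s^3/6+O(s^4)$, we have $h,h'>0$ on a maximal interval $(0,s^*)$. There $R>0$, because $w$ is a nontrivial solution of $w''+hw=0$. By \eqref{polar},
\[
\Big(\sigma\mp\frac Rh\Big)'=\pm\frac{h'R}{2h^2}(1\pm\sin\Theta)^2 .
\]
As $s\to0$, we have $R\to1$ and $\sigma-R/h=h'-w^2/(R+w')\to0$. Also $\sin\Theta\ne-1$ for small $s>0$, since $w\ne0$ there. So $\sigma-R/h$ is positive and nondecreasing, while $\sigma+R/h$ is nonincreasing. The slope $h'$ lies between these two functions, so away from $s=0$ it stays between two positive constants. As the equation for $w$ is linear, it follows that $s^*=\infty$ and $h\to\infty$. By \eqref{polar}, $R$ is nondecreasing and $r$ is nonincreasing. Thus $R/h=r/\sqrt h\to0$, and $\sigma$ has a positive limit. This proves the claim.

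Let $\Lambda=1+r(1)$, computed for this solution. Let $h_*$ be a large number, to be chosen depending only on $\Lambda$ and $\sigma_\infty$. The constants $C$ below also depend only on $\Lambda$ and $\sigma_\infty$. By Claim \ref{base} and continuous dependence, there are $s_0\geq1$ and $\eps_1\in(0,1)$ such that
\[
h>h_*,\qquad R>\tfrac12,\qquad r<\Lambda,\qquad|\sigma-\sigma_\infty|<\tfrac18\sigma_\infty\qquad\text{at }s=s_0
\]
for all parameters in the triangle $\mathcal T=\{\eps,\delta\ge0,\ \eps+\delta\le\eps_1\}$. We choose $\Theta(s_0)$ continuously on $\mathcal T$.

\begin{claim}\label{turn}
For $(\eps,\delta)\in\mathcal T\setminus\{(0,0)\}$, the function $\sigma$ has a first zero $\ell$ in $(s_0,\infty)$, and
\[
\sigma'(\ell)<0,\qquad(k+\delta)\ell\ge\tfrac34\sigma_\infty .
\]
On $[s_0,\ell]$ we have $h\ge h_*/2$, $R>0$ and $\Theta'\ge1$.
\end{claim}

Let $[s_0,\ell)$ be the largest interval on which the solution exists, $\sigma>0$, and
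\begin{equation}\label{boot}
h>\frac{h_*}2,\qquad R>\frac14,\qquad r<2\Lambda,\qquad\int_{s_0}^sh^{-3/2}<\frac1{4\Lambda}.
\end{equation}
We first show that each inequality in \eqref{boot} holds with a fixed margin.

We have $|h'-\sigma|\le2\Lambda h^{-1/2}$. Since $\sigma>0$, the negative part of $h'$ satisfies $\int_{s_0}^s(h')_-/h\le\frac12$. Using also $|h'|=h'+2(h')_-$, we get
\begin{equation}\label{mono}
h(s)\ge e^{-1/2}h(s')\quad\text{for }s_0\le s'\le s,\qquad\int_{s_0}^s|h'|h^{-3/2}\le4h_*^{-1/2}.
\end{equation}
In particular $h\ge0.6\,h_*$. By \eqref{polar},
\[
r'\le\frac{(h')_-}{2h}\,r+|h'|h^{-3/2},\qquad R'\ge-\frac{(h')_-}{2h}\,R-|h'|h^{-3/2}.
\]
For large $h_*$, Gronwall's lemma gives
\[
r\le e^{1/4}\big(\Lambda+4h_*^{-1/2}\big)\le\tfrac32\Lambda,\qquad R\ge\tfrac12e^{-1/4}-4h_*^{-1/2}\ge\tfrac13 .
\]
The integral of the last term in the equation for $\sigma$ is at most $8\Lambda h_*^{-1/2}$ in modulus. Therefore
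\begin{equation}\label{sig}
\tfrac34\sigma_\infty\le\sigma(s)+\int_{s_0}^s\Big(k+\frac\delta h\Big)\le\tfrac54\sigma_\infty .
\end{equation}

It remains to treat the integral in \eqref{boot}. Until $\sigma$ first reaches $\sigma_\infty/2$, we have $h'\ge\sigma_\infty/4$, and so $\int h^{-3/2}\le Ch_*^{-1/2}$. Suppose that this value is first reached at $s_1$. Then \eqref{sig} yields
\[
\frac{\sigma_\infty}4\le\int_{s_0}^{s_1}\Big(k+\frac\delta h\Big)\le\frac4{\sigma_\infty}\big(kh(s_1)+\delta\log h(s_1)\big).
\]
By \eqref{mono}, $kh+\delta\log h\ge\sigma_\infty^2/32$ on $[s_1,\ell)$. Hence
\begin{equation}\label{low}
k+\frac\delta h\ge\frac{\sigma_\infty^2}{32\,h\log h}\qquad\text{on }[s_1,\ell).
\end{equation}
Together with \eqref{sig}, this gives
\[
\int_{s_1}^sh^{-3/2}\le C\int_{s_1}^s\frac{\log h}{\sqrt h}\Big(k+\frac\delta h\Big)\le C\,\frac{\log h_*}{\sqrt{h_*}} .
\]
For large $h_*$, the integral in \eqref{boot} is thus at most $1/(8\Lambda)$.

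By \eqref{sig}, $|h'|\le C$. So $h$ grows at most linearly and, since $r$ is bounded, the solution cannot blow up. If $\ell$ were infinite, the integral in \eqref{sig} would diverge. Hence $\ell<\infty$ and $\sigma(\ell)=0$. Then \eqref{sig} gives $(k+\delta)\ell\ge\frac34\sigma_\infty$. At $s=\ell$ we have $|h'|\le2\Lambda h^{-1/2}$, so \eqref{polar} and \eqref{low} imply
\[
\sigma'(\ell)\le-\frac{\sigma_\infty^2}{32\,h\log h}+\frac{4\Lambda^2}{h^2}<0
\]
for large $h_*$. Finally, $\Theta'\ge\sqrt h-C\ge1$. This proves the claim.

Since the zero $\ell$ is simple, $\ell$ and $\Theta(\ell)$ are continuous on $\mathcal T\setminus\{(0,0)\}$. By Claim \ref{turn}, both tend to $+\infty$ at the origin. On the side $\eps=0$ we have $\eps\ell=0<L/2$. On the side $\delta=0$ we have $\eps\ell\ge\frac34\sigma_\infty c_1\eps^{-3}>L/2$, after decreasing $\eps_1$.

For every large integer $n$, we have $\Theta(\ell)<n\pi$ on the side $\eps+\delta=\eps_1$, and $\Theta(\ell)>n\pi$ on a parallel segment close to the origin. Consider the trapezoid between these two segments. The functions $\eps\ell-L/2$ and $\Theta(\ell)-n\pi$ have opposite signs on its two respective pairs of opposite sides. By the Poincar\'e--Miranda theorem they have a common zero $(\eps_n,\delta_n)$. At this point $h'''(\ell)=-R\sin\Theta=0$ and $h'(\ell)=\sigma(\ell)=0$, so \eqref{goal} holds.

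The function $\Theta(\ell)$ is bounded away from the origin, so $(\eps_n,\delta_n)\to(0,0)$. The functions \eqref{eta} satisfy
\[
\eta_n\ge\tfrac12c_1h_*\eps_n^{-2}-c\qquad\text{on }[\eps_ns_0,\,L-\eps_ns_0],
\]
and the proof is complete.\qed

\section{Conclusion}\label{sec4}
Under \eqref{H}, the linearized fifth-order system has an exact energy on a bounded interval, although its two equations disperse differently. This energy gives local stabilization and local controllability of the nonlinear water-wave model at every length. We end with four comments.
\begin{enumerate}
\item Surface tension can be included. In the model of \cite{Olver} with surface tension coefficient $\varsigma\ge0$, the coefficients $a$ and $a_1$ are as in \eqref{phys}, while
\[
c=\tfrac12(1-\theta^2)-\varsigma,\qquad c_1=\tfrac12(1-\theta^2)c+\tfrac5{24}(1-\theta^2)\big(\theta^2-\tfrac15\big).
\]
If $1/5<\theta^2<1$ and $c_1>0$, then either $c\le0$ or $c_1\ge c^2$. In both cases \eqref{H} holds for every $L$.
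\item Assumption \eqref{H} cannot simply be dropped from Theorem \ref{thG}. For $L=2\pi$, $c=5/4$ and $c_1=1/4$, the function $f=\sin^4(x/2)$ belongs to $H_0^3$ and satisfies $Qf=0$. Thus $(f,0)$ is an undamped solution of the linear problem. If $\fp$ is positive, no operator $G$ exists, since \eqref{ric} and \eqref{gr} would give $\fp(Gf)=0$. We do not know a necessary and sufficient condition on the coefficients.
\item The energy $\cE$ does not depend on the feedback. By Theorem \ref{thG}(i), under \eqref{H} any boundary law with $[\eta_{xx}\omega_{xx}]_0^L\ge0$ is dissipative for the linear system, even if the law is nonlinear or depends on time.
\item Theorem \ref{thE} excludes global stabilization by any feedback that reads only $\eta_{xx}(\cdot,L)$ and vanishes with it. Its equilibria lie outside the small-amplitude regime in which the model is derived. The theorem does not decide whether all large solutions are global, and that question remains open.
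\end{enumerate}

\end{document}
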